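\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[square,numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\tp}{^{\intercal}}

\begin{document}

\title{A short proof for the filtering problem\\ with uncertainty in observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We consider a Kalman-Bucy model whose observation drift
contains an unknown bounded adapted term. A theorem of Ji, Kong and Sun states
that, for each fixed time $t$, there is a worst-case probability measure and the
minimax mean square estimator of the signal $x_t$ is the filter under that
measure. We prove this in all dimensions by Hilbert space projection and Fatou's
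lemma. The proof needs no minimax theorem, no Koml\'os theorem and no separate
existence theorem for the estimator.

\section{Introduction}

Let $w$ and $v$ be independent Brownian motions on $[0,T]$ under a probability
measure $P$. A signal $(x_s)$ and its observation $(m_s)$ are given by
\begin{equation}\label{model}
\left\{
\begin{array}{ll}
dx_s=(F_sx_s+f_s)ds+dw_s, & x(0)=x_0,\\
dm_s=(G_sx_s+g_s)ds+dv_s, & m(0)=0.
\end{array}
\right.
\end{equation}
Kalman and Bucy \cite{KB} found the function $\zeta$ of the observations up to
time $t$ that minimizes $E_P\|x_t-\zeta\|^2$.

Under the drift ambiguity of Chen and Epstein \cite{CE}, the single measure $P$
gives way to a family $\mathcal P=\{P^\theta\}$. Ji, Kong and Sun \cite{JKS}
placed this ambiguity in the observation, whose drift under $P^\theta$ gains a
bounded term $\theta_s$, and studied
\[
\inf_\zeta\sup_{P^\theta\in\mathcal P}E_{P^\theta}\|x_t-\zeta\|^2 .
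\]
This is an estimation problem under a sublinear operator in the sense of
\cite{JS,JKS1}. Their main result \cite[Theorems 3.2 and 3.3]{JKS} says that,
for fixed $t$, its value is the least mean square error under one measure
$P^{\theta^*}$, and that the filter under $P^{\theta^*}$ attains this value.

The proof in \cite{JKS} combines weak compactness in $L^{1+2/\epsilon}$,
Koml\'os' theorem, uniform integrability and a minimax theorem. It takes the
existence of an optimal estimator from \cite{JKS1}, where existence is derived,
under a stability assumption on $\mathcal P$, from Fan's minimax theorem and two
more weak compactness arguments. Later work on related models uses similar
tools. Ji, Kong, Sun and Zhang \cite{JKSZ} treat convex operators by the
Koml\'os and minimax theorems. Zhang and Xiong \cite{ZX} treat a nonlinear model
with time-integrated loss by backward equations, Mazur's theorem and a minimax
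theorem.

Our proof of the result of \cite{JKS} has two steps. First, the projection
theorem in $L^2(P)$ gives a measure whose least mean square error is largest.
Second, we mix this measure with a small multiple of any other member of
$\mathcal P$. This gives one inequality, \eqref{key} below, and Fatou's lemma
turns it into a saddle point. The minimax identity and the existence, form and
uniqueness of the estimator follow together. As in \cite{JKS}, classical
filtering theory is quoted only to write the equation of a conditional mean
under a fixed measure.

The ingredients have a history. Convexity and closedness of sets of Girsanov
densities go back to Bene\v s \cite{Benes} and Duncan and Varaiya \cite{DV}; see
also \cite{CE}. We prove the version that we need. Perturbing a least favorable
model by mixtures is a standard idea of robust statistics. Verd\'u and Poor
\cite{VP} obtain saddle points in this way under a regularity condition, and the
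device also appears in Gr\"unwald and Dawid \cite[Appendix]{GD} and in the
uniqueness proof of \cite{JKS1}. Our observation is that it can replace the
whole minimax and existence theory above. If the Pythagorean remainder is kept,
the mixture inequality itself supplies the continuity needed to pass to the
limit.

Section 2 states the problem, and Section 3 contains the results and their
proofs.

\section{Problem formulation}

Let $w$ and $v$ be independent centered Brownian motions on
$(\Omega,\mathcal F,P)$, with values in $\mathbb R^n$ and $\mathbb R^d$. Their
covariance rates $Q_s$ and $R_s$ are deterministic and integrable on $[0,T]$,
and $R_s\ge\delta I$ for some $\delta>0$. The processes $x$ and $m$ solve
\eqref{model}, where $x_0$ is constant and $F,f,G,g$ are deterministic, bounded
and continuous. We write $\{\mathcal F_s\}$ and $\{\mathcal Z_s\}$ for the
augmented filtrations of $(w,v)$ and of $m$, and take
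$\mathcal F=\mathcal F_T$. The Euclidean norm is $\|\cdot\|$. Absolute values
and inequalities of vectors are understood componentwise.

Fix $\mu\in[0,\infty)^d$. Let $\Theta$ consist of the
$\{\mathcal F_s\}$-progressively measurable $\mathbb R^d$-valued processes
$\theta$ such that $|\theta_s|\le\mu$. Put
\[
L^\theta_s=\exp\Big(\int_0^s\theta_r\tp R_r^{-1}dv_r
-\frac12\int_0^s\theta_r\tp R_r^{-1}\theta_r\,dr\Big),
\qquad dP^\theta=L^\theta_T\,dP,
\]
and $\mathcal P=\{P^\theta:\theta\in\Theta\}$. By the theorems of Novikov and
Girsanov, $P^\theta$ is a probability measure equivalent to $P$. Under it, $w$
and $v^\theta=v-\int_0^\cdot\theta_s\,ds$ are independent
$\{\mathcal F_s\}$-Brownian motions with rates $Q$ and $R$. Thus $x$ has the
same Gaussian law under every $P^\theta$, while
\begin{equation}\label{obs}
dm_s=(G_sx_s+g_s+\theta_s)ds+dv^\theta_s .
\end{equation}

Fix $t\in[0,T]$ and $\epsilon\in(0,1)$. Let
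$\mathcal K_t=L^{2+\epsilon}_{\mathcal Z_t}(P)$, where $L^p_{\mathcal Z_t}(P)$
is the space of $\mathcal Z_t$-measurable $\mathbb R^n$-valued random variables
in $L^p(P)$. With $\mathcal E=\sup_{\theta\in\Theta}E_{P^\theta}$, the problem
is to find $\hat x_t\in\mathcal K_t$ such that
\begin{equation}\label{OP}
\mathcal E\|x_t-\hat x_t\|^2=\inf_{\zeta\in\mathcal K_t}\mathcal E\|x_t-\zeta\|^2 .
\end{equation}

\begin{remark}
In \cite{JKS} the density is displayed without $R^{-1}$. The two formulas agree
when $R=I$. For general $R$ this factor is needed to obtain \eqref{obs}, which
is the model studied there.
\end{remark}

\section{Main results}

Let $\mathcal D=\{L^\theta_T:\theta\in\Theta\}$ be the set of densities.

\begin{lemma}\label{lem}
For every real $p$, $\sup_{\theta\in\Theta,\,s\le T}E_P(L^\theta_s)^p<\infty$.
The set $\mathcal D$ is bounded, closed and convex in $L^2(P)$.
\end{lemma}

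\begin{proof}
With $c=T\|\mu\|^2/(2\delta)$ we have
$(L^\theta_s)^p\le e^{c|p^2-p|}L^{p\theta}_s$, and $E_PL^{p\theta}_s=1$. This
gives the bounds.

Let $\mathcal H$ be the Hilbert space of progressively measurable
$\mathbb R^d$-valued processes $h$ with
$E_P\int_0^Th_s\tp R_s^{-1}h_s\,ds<\infty$. Define
\[
M_s(h)=1+\int_0^sh_r\tp R_r^{-1}dv_r,\qquad
\mathcal C=\{h\in\mathcal H:\ |h_s|\le\mu M_s(h)\quad ds\otimes dP\text{-a.e.}\}.
\]
The set $\mathcal C$ is convex because $M$ is affine. It is closed because
$h^k\to h$ in $\mathcal H$ implies, by It\^o's isometry, that
$(h^k,M(h^k))\to(h,M(h))$ a.e.\ along a subsequence. Since $M_T$ is an affine
isometry of $\mathcal H$ into $L^2(P)$, it suffices to show that
$\mathcal D=M_T(\mathcal C)$.

If $\theta\in\Theta$, then $h=L^\theta\theta$ lies in $\mathcal H$ and
$M(h)=L^\theta$, so $h\in\mathcal C$. Conversely, let $h\in\mathcal C$ and
$M=M(h)$. Set $\theta=h/M$ where $M>0$ and $|h|\le\mu M$, and $\theta=0$
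elsewhere. Then $\theta\in\Theta$. The constraint forces $h=0$ a.e.\ on
$\{M\le0\}$, so $h=M\theta$ a.e. Hence $dM_s=M_s\theta_s\tp R_s^{-1}dv_s$ and
$M_0=1$, that is, $M=L^\theta$.
\end{proof}

For $D\in\mathcal D$, let $E_D$ denote expectation under $D\,dP$, and put
\[
J(D,\zeta)=E_P\big[D\|x_t-\zeta\|^2\big],\qquad
\zeta_D=E_D[x_t|\mathcal Z_t],\qquad V(D)=J(D,\zeta_D).
\]
The Cauchy-Schwarz and Jensen inequalities give
\[
\big(E_P\|\zeta_D\|^4\big)^2\le E_P[D^{-1}]\,E_D\|\zeta_D\|^8
\le E_P[D^{-1}]\,E_D\|x_t\|^8<\infty ,
\]
so $\zeta_D\in L^4_{\mathcal Z_t}(P)\subset\mathcal K_t$. By H\"older's
inequality and Lemma \ref{lem}, $\mathcal E\|\zeta\|^2<\infty$ for
$\zeta\in\mathcal K_t$. Conditional expectation is an orthogonal projection, so
\begin{equation}\label{pyth}
J(D,\zeta)=V(D)+E_D\|\zeta-\zeta_D\|^2,\qquad\zeta\in\mathcal K_t .
\end{equation}
In particular, $V(D)$ is the minimum of $J(D,\cdot)$ both on $\mathcal K_t$ and
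on $L^4_{\mathcal Z_t}(P)$.

\begin{theorem}\label{main}
For each fixed $t\in[0,T]$, some $\theta^*\in\Theta$ satisfies
\begin{equation}\label{value}
\inf_{\zeta\in\mathcal K_t}\mathcal E\|x_t-\zeta\|^2
=\inf_{\zeta\in\mathcal K_t}E_{P^{\theta^*}}\|x_t-\zeta\|^2 .
\end{equation}
For every such $\theta^*$, the conditional mean
$\hat x_t=E_{P^{\theta^*}}[x_t|\mathcal Z_t]$ is the a.s.\ unique solution of
problem \eqref{OP}.
\end{theorem}

\begin{proof}
Let $\alpha=\sup_{D\in\mathcal D}V(D)$. Then $\alpha\le E_P\|x_t\|^2<\infty$.

\emph{Step 1: the supremum is attained.} The nonempty decreasing sets
\[
\mathcal D_k=\Big\{D\in\mathcal D:V(D)\ge\alpha-\frac1k\Big\}
=\bigcap_{\zeta\in L^4_{\mathcal Z_t}(P)}
\Big\{D\in\mathcal D:J(D,\zeta)\ge\alpha-\frac1k\Big\}
\]
are closed and convex in $L^2(P)$, by Lemma \ref{lem} and because each
$J(\cdot,\zeta)$ here is a continuous linear functional. Let $D_k$ be the
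projection of $0$ onto $\mathcal D_k$. For $l\ge k$ we have
$D_l\in\mathcal D_k$, and therefore
\[
E_P(D_l-D_k)^2\le E_PD_l^2-E_PD_k^2 .
\]
Thus the bounded sequence $E_PD_k^2$ is nondecreasing and $(D_k)$ is Cauchy. Its
limit lies in every $\mathcal D_k$, so it maximizes $V$.

\emph{Step 2: every maximizer gives a saddle point.} Let $D^*\in\mathcal D$
satisfy $V(D^*)=\alpha$, and put $\hat x_t=\zeta_{D^*}$. Fix $D\in\mathcal D$.
For $0<\lambda<1$ let $D^\lambda=(1-\lambda)D^*+\lambda D\in\mathcal D$ and
$\zeta^\lambda=\zeta_{D^\lambda}$. Then
\[
\alpha\ge V(D^\lambda)=(1-\lambda)J(D^*,\zeta^\lambda)+\lambda J(D,\zeta^\lambda).
\]
Expanding $J(D^*,\zeta^\lambda)$ by \eqref{pyth}, we get
\begin{equation}\label{key}
(1-\lambda)E_{D^*}\|\zeta^\lambda-\hat x_t\|^2+\lambda J(D,\zeta^\lambda)
\le\lambda\alpha .
\end{equation}
Each term on the left is nonnegative, hence at most $\lambda\alpha$. The bound
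on the first term shows that $\zeta^\lambda\to\hat x_t$ in $L^2(D^*dP)$ as
$\lambda\downarrow0$. Since $D^*>0$, the convergence holds $P$-a.s.\ along a
sequence. The bound on the second term says that
$J(D,\zeta^\lambda)\le\alpha$. By Fatou's lemma, $J(D,\hat x_t)\le\alpha$.

Since $D$ was arbitrary, every $\zeta\in\mathcal K_t$ satisfies
\[
\mathcal E\|x_t-\hat x_t\|^2\le\alpha
\le\alpha+E_{D^*}\|\zeta-\hat x_t\|^2=J(D^*,\zeta)\le\mathcal E\|x_t-\zeta\|^2 .
\]
So $\hat x_t$ is the unique solution of \eqref{OP}, and the left side of
\eqref{value} is $\alpha$. The right side is $V(L_T^{\theta^*})$. Hence
\eqref{value} holds exactly when $L_T^{\theta^*}$ maximizes $V$, and both
assertions follow.
\end{proof}

It remains to write $\hat x_t$ in the differential form used in \cite{JKS}. For
this we recall the classical filtering equation
(\cite[Theorem 4.1]{FKK}, \cite[Theorem 8.1]{LS}). On a filtered probability
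space, suppose that
\[
d\xi_s=a_s\,ds+dN_s,\qquad dm_s=H_s\,ds+dB_s,
\]
with $\xi_0$ constant and $m_0=0$. Here $B$ is a Brownian motion of the
filtration with rate $R$, and $N$ is a continuous square integrable martingale
with $\langle N,B\rangle=0$. The processes $\xi,a,H$ are progressively
measurable with fourth moments bounded on $[0,T]$. Let a hat denote the optional
projection on the augmented filtration of $m$. Then
$\hat I=m-\int_0^\cdot\hat H_s\,ds$ is a Brownian motion of that filtration with
rate $R$, and
\begin{equation}\label{FKK}
d\hat\xi_s=\hat a_s\,ds
+\big(\widehat{\xi_sH_s\tp}-\hat\xi_s\hat H_s\tp\big)R_s^{-1}d\hat I_s .
\end{equation}
(The usual statement has $R=I$; apply it to $\int_0^\cdot R_s^{-1/2}dm_s$.)

Now fix $\theta^*$ satisfying \eqref{value}, and take hats under
$P^{\theta^*}$. Define
\[
P_s=E_{P^{\theta^*}}\big[(x_s-\hat x_s)(x_s-\hat x_s)\tp\,\big|\,\mathcal Z_s\big],
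\qquad
\Gamma_s=P_sG_s\tp+\widehat{x_s\theta_s^{*\intercal}}
-\hat x_s\widehat{\theta_s^{*\intercal}} .
\]

\begin{theorem}\label{filter}
Fix $t\in[0,T]$ and let $\theta^*$ satisfy \eqref{value} for this $t$. The
solution of problem \eqref{OP} is the value at $s=t$ of the process governed by
\begin{equation}\label{eq}
d\hat x_s=(F_s\hat x_s+f_s)ds+\Gamma_sR_s^{-1}d\hat I_s,\qquad\hat x(0)=x_0,
\end{equation}
where $\hat I_s=m_s-\int_0^s(G_r\hat x_r+g_r+\widehat{\theta^*_r})dr$ is a
$\{\mathcal Z_s\}$-Brownian motion with rate $R$ under $P^{\theta^*}$. The error
covariance $\Sigma_s=E_{P^{\theta^*}}P_s$ satisfies $\Sigma_0=0$ and
\begin{equation}\label{ric}
d\Sigma_s=\big(F_s\Sigma_s+\Sigma_sF_s\tp
-E_{P^{\theta^*}}[\Gamma_sR_s^{-1}\Gamma_s\tp]+Q_s\big)ds .
\end{equation}
\end{theorem}

\begin{proof}
Work under $P^{\theta^*}$. Since $x$ is Gaussian and $\theta^*$ is bounded, each
moment of $x$, $\hat x$ and $\Gamma$ is bounded on $[0,T]$. Apply \eqref{FKK}
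with $\xi=x$, $a=Fx+f$, $N=w$, $H=Gx+g+\theta^*$ and $B=v^{\theta^*}$. Since
$\widehat{x_sH_s\tp}-\hat x_s\hat H_s\tp=\Gamma_s$, the conditional mean
satisfies \eqref{eq}. Its value at $t$ solves \eqref{OP} by Theorem \ref{main}.

By It\^o's formula, the means of $x_sx_s\tp$ and $\hat x_s\hat x_s\tp$ obey the
same linear equation, except that the quadratic variation terms are $Q_s$ and
$E_{P^{\theta^*}}[\Gamma_sR_s^{-1}\Gamma_s\tp]$ respectively. Their difference
is $\Sigma_s$, which gives \eqref{ric}.
\end{proof}

\begin{remark}
Equations \eqref{eq} and \eqref{ric} are (3.5) and (3.6) of \cite{JKS}. There
the conditional law is described as Gaussian, and one symbol denotes both $P_s$
and $\Sigma_s$. We do not assert Gaussianity, and we keep the two matrices apart
because an optimal $\theta^*$ need not make them equal.

For example, take $n=d=1$, $F=f=G=g=x_0=0$, $Q=R=1$, $\mu,t>0$ and
$\theta^*_s=\mu\cos w_s$. Then $x=w$, and
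$m=\mu\int_0^\cdot\cos w_s\,ds+v^{\theta^*}$ is unchanged when
$(w,v^{\theta^*})$ is replaced by $(-w,v^{\theta^*})$. So $\hat x_t=0$ and
$V(L_T^{\theta^*})=E_Px_t^2\ge\alpha$, which shows that $\theta^*$ satisfies
\eqref{value}. But $P_t$ is not constant, since under $P^{\theta^*}$
\[
\operatorname{Cov}(P_t,m_t)=\operatorname{Cov}(w_t^2,m_t)
=\mu\int_0^t\operatorname{Cov}(w_s^2,\cos w_s)\,ds
=-\mu\int_0^ts^2e^{-s/2}ds\ne0 .
\]
\end{remark}

The saddle point also gives the characterization of the estimator stated in
\cite[Corollary 3.6]{JKS}.

\begin{corollary}
Fix $t\in[0,T]$. An element $\eta\in\mathcal K_t$ solves problem \eqref{OP} if
and only if
\[
\inf_{\zeta\in\mathcal K_t}\mathcal E\big[(x_t-\eta)\tp(x_t-\zeta)\big]
=\mathcal E\|x_t-\eta\|^2 .
\]
\end{corollary}

\begin{proof}
If $\eta=\hat x_t$, then for every $\zeta\in\mathcal K_t$,
\[
\mathcal E\big[(x_t-\eta)\tp(x_t-\zeta)\big]
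\ge E_{D^*}\big[(x_t-\eta)\tp(x_t-\zeta)\big]=\alpha=\mathcal E\|x_t-\eta\|^2,
\]
with equality at $\zeta=\eta$. Conversely, the stated identity and the
Cauchy-Schwarz inequality give
$\mathcal E\|x_t-\eta\|^2\le
(\mathcal E\|x_t-\eta\|^2)^{1/2}(\mathcal E\|x_t-\zeta\|^2)^{1/2}$
for every $\zeta\in\mathcal K_t$. All terms are finite, so $\eta$ is optimal.
\end{proof}

\end{document}
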